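# Aggregated Inequalities for 0-1 Mixed Integer Programming: Exact Worst-Case Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider one knapsack constraint in bounded integer variables and continuous variables with constant bounds. We prove that the cuts obtained by aggregating continuous variables into a single one close at least a fraction $1-e^{-1/2}\approx 0.393$ of the integrality gap, for all data and all linear objectives. With $k$ aggregated variables the fraction is $1-1/U(k)>1-1/k$, where $U(k)$ is the expected number of uniform random numbers from $[0,2]$ needed for their sum to exceed $k$. This value is best possible for every $k$. It cannot be improved even for 0-1 variables, using all valid inequalities with at most $k$ distinct nonzero ratios between cut and knapsack coefficients of the continuous variables. An exact description, in contrast, can require $2^{m^{1-o(1)}}$ ratios with $m$ 0-1 variables and $\Omega(2^{m/2}/m)$ ratios with $m$ general integer variables. Finally, we show that under variable upper bounds no fixed $k$ guarantees a positive fraction.

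## 1 Introduction

The standard way to derive cuts from a row with many continuous variables is due to Marchand and Wolsey [11,12]. Each continuous variable is measured from one of its bounds, the other bound is discarded, and the variables that remain relevant are added into one. Richard, de Farias and Nemhauser [13] observed that this procedure misses facets of the mixed 0-1 knapsack polytope. Its cuts have what they call the *ratio property*: after scaling, the coefficient of each continuous variable is either 0 or its knapsack coefficient. They developed a lifting theory that produces facets with several ratios. In this paper we determine exactly how much of the integrality gap can depend on such facets.

Earlier work identifies cases in which aggregation loses nothing. For nonnegative general integer variables, this holds with one integer variable (Magnanti, Mirchandani and Vachani [10]), with two (Dash, Günlük and Wolsey [5]), and with divisible coefficients (Wolsey and Yaman [14]). It is also shown in [5] that a facet has at most $2^m-m$ ratios when there are $m$ integer variables, and that more than one ratio can occur when $m=3$. Exact separation has been studied computationally after aggregation by Avella, Boccia and Vasilyev [1], and without aggregation by Fukasawa and Goycoolea [8].

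Closer to our question is a theorem of Faenza and Sanità [6]. For a down-monotone polytope in dimension $n$, inequalities with $O(\varepsilon^{-1}\log(n/\varepsilon))$ distinct coefficients approximate the optimal value with relative error $\varepsilon$. We restrict only the continuous coefficients. Our bounds do not depend on the dimension, and they are relative to the integrality gap, which can be far smaller than the optimal value. We know of no earlier guarantee of this kind for aggregation.

Let $Q\subseteq\mathbb R^m$ be a polytope, $X=Q\cap\mathbb Z^m$ and $N=\{1,\dots,n\}$. Given integer vectors $a$, $b$ and an integer $d$, let
$$S=\{(x,y)\in X\times[0,1]^n \mid ax+by\le d\},\qquad PS=conv(S).$$
The linear relaxation $LS$ is obtained by replacing $X$ with $Q$. For $Q=[0,1]^m$, $PS$ is the mixed 0-1 knapsack polytope. Other choices of $Q$ allow general integer variables and side constraints on them. In Sects. 2–4 we use

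**Assumption 1.** $S\neq\emptyset$ and $b_j>0$ for all $j\in N$.

Negative coefficients $b_j$ are removed by complementing, and continuous variables with $b_j=0$ can be ignored.

The *ratios* of an inequality $\alpha x+\beta y\le\delta$ are the distinct nonzero values of $\beta_j/b_j$. For $k\geq1$, let $PS^k$ be the set of points of $LS$ that satisfy all valid inequalities for $S$ with at most $k$ ratios. We write $z^{IP}\le z^k\le z^{LP}$ for the maxima of a linear objective over $PS$, $PS^k$ and $LS$. Our main result is that
$$\sup\ \frac{z^k-z^{IP}}{z^{LP}-z^{IP}}\;=\;\gamma_k:=\left(\sum_{i=0}^{\lfloor k/2\rfloor}\frac{(-1)^i\,(k/2-i)^i}{i!}\,e^{k/2-i}\right)^{-1},\tag{1}$$
where the supremum is over all instances and objectives with a positive gap. Table 1 lists the first values.

**Table 1.** Fraction of the gap that $k$ ratios close in the worst case

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
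| $1/\gamma_k$ | $e^{1/2}$ | $e$ | $e^{3/2}-\frac12e^{1/2}$ | $e^2-e$ |
| $1-\gamma_k$ | 0.393 | 0.632 | 0.727 | 0.786 |

In Sect. 2 we introduce aggregated inequalities. In Sect. 3 we show that they already give the upper bound in (1) (Theorem 1), and we draw consequences for separation (Theorem 2) and for covering programs with many rows (Theorem 3). In Sect. 4 we prove the lower bound in (1) with mixed 0-1 knapsack polytopes (Theorem 4). In Sect. 5 we show that the exponential growth in the bound of [5] is unavoidable (Theorem 5). In Sect. 6 we show that the guarantee fails for variable upper bounds (Theorem 6). Sect. 7 lists open questions.

## 2 Aggregated Inequalities

Let $t(x)=d-ax$ be the capacity left for the continuous variables. For $J\subseteq N$, let
$$b(J)=\sum_{j\in J}b_j,\qquad s_J(y)=\sum_{j\in J}b_j(1-y_j).$$
We write $v^+=\max\{v,0\}$. Every $(x,y)\in S$ satisfies $s_J(y)\ge(b(J)-t(x))^+$.

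**Definition 1.** *Let $J_1\subseteq\dots\subseteq J_k\subseteq N$ and $w_1,\dots,w_k\ge0$. The inequality*
$$\alpha x\le\delta+\sum_{i=1}^k w_i\,s_{J_i}(y)\tag{2}$$
*is $k$-aggregated, with sets $J_1,\dots,J_k$, if $\alpha x\le\delta+\sum_i w_i\,(b(J_i)-t(x))^+$ for all $x\in X$. Fewer than $k$ sets may be used.*

Such an inequality is valid for $S$, and it has at most $k$ ratios because the sets are nested. It arises by substituting $s_i=s_{J_i}(y)$ in a valid inequality for
$$\{(x,s)\in X\times\mathbb R^k_+\mid ax\le d-b(J_i)+s_i,\ i=1,\dots,k\}.\tag{3}$$
For $k=1$ and $X=\{0,1\}^m$, (3) is the set studied by Marchand and Wolsey [11].

*Example 1.* It is shown in [13] that the polytope defined by
$$30x_1+25x_2+23x_3+20x_4+18x_5+17x_6+13x_7+12x_8+16y_1+7y_2\le103$$
has the facet $\alpha x+48y_1+7y_2\le115$, where $\alpha=(20,20,15,15,15,10,10,10)$. Its ratios are 3 and 1. In the form (2) it reads $\alpha x\le60+2s_{\{1\}}(y)+s_{\{1,2\}}(y)$. □

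To separate a given point, we will need only a few sets $J$.

**Definition 2.** *The threshold sets of $y^*\in[0,1]^n$ are the sets $J(\xi)=\{j\in N\mid y_j^*>\xi\}$, $0\le\xi<1$.*

We also need some classical renewal theory, see Feller [7]. For $s\ge0$, let $U(s)$ be the expected number of independent uniform variables on $[0,2]$ needed for their sum to exceed $s$. Put $U(s)=0$ for $s<0$. Conditioning on the first variable gives
$$U(s)=1+\frac12\int_{s-2}^sU(\sigma)\,d\sigma\qquad(s\ge0).\tag{4}$$
On $[0,\infty)$, $U$ is continuous and nondecreasing, and $U(0)=1$. The sum in (1) is the standard closed form of $U(k)$, so $\gamma_k=1/U(k)$. Wald's identity gives $k<U(k)\le k+2$, and hence $1/(k+2)\le\gamma_k<1/k$.

## 3 The Strength of Aggregated Inequalities

We first show that each piecewise linear interpolation of a certain concave function yields an aggregated inequality. We then choose the interpolation points at random.

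### 3.1 From Interpolation to Inequalities

Fix a point $(x^*,y^*)\in LS$, an objective $cx+hy$ with $h\ge0$, and a multiplier $\lambda\ge0$. Let
$$C=\max_{x\in Q}\,\{cx+\lambda t(x)\},\qquad z(\lambda)=C+\sum_{j\in N}(h_j-\lambda b_j)^+ .$$
By linear programming duality, $z(\lambda)\ge z^{LP}$, with equality for some $\lambda\ge0$. We seek bounds of the form
$$cx^*+hy^*-z^{IP}\le\gamma\,\bigl(z(\lambda)-z^{IP}\bigr).\tag{5}$$
These are trivial when $z(\lambda)=z^{IP}$. We therefore scale $(c,h,\lambda)$ so that $z(\lambda)-z^{IP}=1$.

The affine function $r(x)=C-cx-\lambda t(x)$ is nonnegative on $Q$. For $t\ge0$, define
$$\phi(t)=\max\{hy\mid by\le t,\ y\in[0,1]^n\},\qquad f(t)=\phi(t)-\lambda t+C-z^{IP}.$$
The function $f$ is concave and piecewise linear. Its maximum is $z(\lambda)-z^{IP}=1$ and is attained in $[0,b(N)]$. If $x\in X$ and $t(x)\ge0$, then
$$f(t(x))-r(x)=cx+\phi(t(x))-z^{IP}\le0 .$$

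For $t<0$, put $f(t)=f(0)+Kt$, where $K\ge1$ is large enough to keep $f$ concave. Then $f(t)\le0$ for $t\le-1$. Since $t(x)$ is an integer on $X$, we obtain
$$r(x)\ge f(t(x))^+\qquad\forall x\in X.\tag{6}$$
Note also that $f(t)+\lambda t$ is nondecreasing on $\mathbb R$.

Choose $T$ larger than $b(N)$ and than all $t(x)$, $x\in X$. Let
$$[L,R]=\{t\le T\mid f(t)\ge0\}.$$
Then $L<R$ and $f(L)=0$. Moreover $f(R)=0$ unless $R=T$.

For a finite set $D\subset(L,R)$, let $\psi_D$ be the piecewise linear interpolant of $f$ at $D\cup\{L,R\}$, with its first and last pieces extended to infinity. It is concave, and the concavity of $f$ gives
$$0\le\psi_D\le f\ \text{ on }[L,R],\qquad\psi_D\ge f\ \text{ outside }(L,R).\tag{7}$$

Finally, let $\xi$ be uniform on $[0,1)$ and let $Z=Z(\xi)=b(J(\xi))$. Each $j$ belongs to $J(\xi)$ with probability $y_j^*$, so $\mathbb EZ=by^*\le t(x^*)$. Let $F$ be the finite set of values of $Z$ that lie in $(L,R)$.

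**Lemma 1.** *For every $D\subseteq F$ there is an aggregated inequality, whose sets are the threshold sets $J$ of $y^*$ with $b(J)\in D$, with the following property. If $(x^*,y^*)$ satisfies it, then*
$$cx^*+hy^*-z^{IP}\le\mathbb E\,[f(Z)-\psi_D(Z)].$$

*Proof.* Since $\psi_D(L)=0$ and $\psi_D\ge0$ on $[L,R]$, we have $\psi_D\le0$ to the left of $L$. Likewise $\psi_D\le0$ to the right of $R$ if $R<T$. Together with (6) and (7), this gives $\psi_D(t(x))\le r(x)$ for all $x\in X$.

Write
$$\psi_D(t)=\kappa+\theta t-\sum_{p\in D}w_p(p-t)^+,\qquad w_p\ge0 .$$
The number $\theta$ is the slope of a chord of $f$, so $\theta\ge-\lambda$. Let $J_p$ be the threshold set with $b(J_p)=p$. By Definition 1,
$$\kappa+\theta\,t(x)-r(x)\le\sum_{p\in D}w_p\,s_{J_p}(y)\tag{8}$$
is an aggregated inequality.

Threshold sets are nested, so $(p-Z)^+=b(J_p\setminus J(\xi))$. The expectation of this quantity is $s_{J_p}(y^*)$. If $(x^*,y^*)$ satisfies (8), it follows that
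$$\mathbb E\psi_D(Z)\le r(x^*)-\theta\,(t(x^*)-\mathbb EZ)\le r(x^*)+\lambda\,(t(x^*)-\mathbb EZ).$$
We also have $hy^*=\mathbb E\sum_{j\in J(\xi)}h_j\le\mathbb E\phi(Z)$. By the definitions of $f$ and $r$,
$$cx^*+hy^*-z^{IP}\le\mathbb Ef(Z)-r(x^*)-\lambda\,(t(x^*)-\mathbb EZ).$$
The last two displays prove the lemma. □

### 3.2 Choosing the Interpolation Points

We place the points at increasing heights, alternately on the rising and the falling side of $f$. Equation (4) determines the heights.

**Lemma 2.** *There is $D\subseteq F$ with $|D|\le k$ and $\mathbb E[f(Z)-\psi_D(Z)]\le\gamma_k$. If $\lambda=0$, then $\gamma_k$ can be replaced with $\gamma_{2k}$.*

*Proof.* By (7), values of $Z$ outside $F$ contribute at most 0. It therefore suffices to find a random set $D\subseteq F$ with $|D|\le k$ and $\mathbb E\psi_D(t)\ge f(t)-\gamma_k$ for each $t\in F$.

Let $\zeta$ be uniform on $(0,1)$ and put $v_i=\gamma_kU(\zeta+i)$ for $i\in\mathbb Z$. Thus $v_i=0$ for $i<0$. For $i=0,\dots,k-1$, let $\ell_i$ and $\rho_i$ be the smallest and largest points of $F\cup\{L,R\}$ at which $f\ge v_i$. Indices for which there is no such point are omitted. Define
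$$D'=\{\ell_0,\rho_1,\ell_2,\dots\}\cap F,\qquad D''=\{\rho_0,\ell_1,\rho_2,\dots\}\cap F.$$
Both sets have at most $k$ elements. Let $D$ be one of them, chosen by an independent fair coin.

We claim that
$$\psi_{D'}+\psi_{D''}\ge v_i+v_{i-1}\quad\text{on }[\ell_i,\rho_i].\tag{9}$$
First, each of the two functions is at least $v_{i-1}$ on this interval. For $i=0$ this follows from (7). For $i\ge1$, one function agrees with $f$ at $\ell_i$ and at $\rho_{i-1}\ge\rho_i$, and the other at $\ell_{i-1}\le\ell_i$ and at $\rho_i$, so it follows from concavity. Second, at each endpoint of $[\ell_i,\rho_i]$ one of the two functions agrees with $f$ and is therefore at least $v_i$. Hence (9) holds at both endpoints, and by concavity between them.

Fix $t\in F$. If $f(t)\le\gamma_k$, the required bound follows from $\psi_D(t)\ge0$. Otherwise $f(t)=\gamma_kU(s)$ for some $s\in(0,k]$. Let $i=\lfloor s-\zeta\rfloor\in\{-1,\dots,k-1\}$. If $i\ge0$, then $f(t)\ge v_i$, so $t\in[\ell_i,\rho_i]$ and (9) applies. If $i=-1$, the same inequality holds at $t$ because its right-hand side is 0.

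The variable $\zeta+i$ is uniform on $(s-1,s)$. By (4),
$$\mathbb E\psi_D(t)\ge\mathbb E\,\frac{v_i+v_{i-1}}2=\frac{\gamma_k}2\int_{s-2}^sU(\sigma)\,d\sigma=\gamma_k\,(U(s)-1)=f(t)-\gamma_k .$$

If $\lambda=0$, then $f$ is nondecreasing and every $\rho_i$ equals $R\notin F$. The construction with $2k$ in place of $k$ then still gives sets with at most $k$ elements. □

**Theorem 1.** *Assume that $(x^*,y^*)\in LS$ satisfies every $k$-aggregated inequality whose sets are threshold sets of $y^*$. Then*
$$(x^*,y^*)\in(1-\gamma_k)\,PS+\gamma_k\,LS.$$
*In particular, $z^k-z^{IP}\le\gamma_k\,(z^{LP}-z^{IP})$ for every linear objective.*

*Proof.* The set on the right is compact and convex. It therefore suffices to show that $cx^*+hy^*\le(1-\gamma_k)z^{IP}+\gamma_kz^{LP}$ for all $(c,h)$. Replacing negative entries of $h$ with 0 changes neither $z^{IP}$ nor $z^{LP}$, and it does not decrease $hy^*$. So we may assume $h\ge0$. Lemmas 1 and 2 give (5) with $\gamma=\gamma_k$, and we choose $\lambda$ with $z(\lambda)=z^{LP}$. □

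For $k=1$, Theorem 1 shows that $n+1$ bound substitutions per point, found by sorting $y^*$, suffice to close 39% of the gap.

### 3.3 Two Consequences

With a somewhat weaker constant, one set (3) per point suffices. It is obtained by grouping the continuous variables according to their current values.

**Theorem 2.** *Assume that $(x^*,y^*)\in LS$ satisfies every $k$-aggregated inequality with the sets $J(\frac i{k+1})$, $i=1,\dots,k$. Then*
$$(x^*,y^*)\in\tfrac{k-1}{k+1}\,PS+\tfrac2{k+1}\,LS.$$

*Proof.* Let $D=\{Z(\frac i{k+1})\mid i=1,\dots,k\}\cap F$. For $v\in(0,1]$, the set $I_v=\{\xi\mid f(Z(\xi))\ge v\}$ is an interval, because $Z$ is monotone and $f$ is concave. At each grid point $\frac i{k+1}\in I_v$ we have $\psi_D(Z)=f(Z)\ge v$. Hence $\psi_D(Z)\ge v$ between the first and last such grid points. The rest of $I_v$ has length at most $\frac2{k+1}$. By (7),
$$\mathbb E[f(Z)-\psi_D(Z)]\le\int_0^1\mathbb P\bigl(\psi_D(Z)<v\le f(Z)\bigr)\,dv\le\frac2{k+1}.$$
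Now apply Lemma 1 as in the proof of Theorem 1. □

Next, consider any family of covering rows
$$a^ix+b^iy\ge d^i\quad(i\in I),\qquad x\in\{0,1\}^m,\ y\in[0,1]^n,$$
that have nonnegative integer data and are satisfied by the all-ones vector. The family may consist of all nonnegative integer combinations of the rows of a given program. For pure integer programs, the resulting closure is studied by Bodur et al. [3].

Let $P_i$ be the mixed integer hull of row $i$. Let $P_i^k$ be its linear relaxation strengthened by its $k$-aggregated inequalities, which are defined after complementing all variables.

**Theorem 3.** *For covering rows as above and all $c,h\ge0$,*
$$\min\Bigl\{cx+hy\Bigm|(x,y)\in\bigcap_{i\in I}P_i^k\Bigr\}\ \ge\ (1-\gamma_{2k})\,\min\Bigl\{cx+hy\Bigm|(x,y)\in\bigcap_{i\in I}P_i\Bigr\}.$$
*For $k=1$ the factor is $1-1/e$.*

*Proof.* Let $(x^*,y^*)\in P_i^k$ and take any nonnegative cost vector. After complementing, Lemmas 1 and 2 give (5) with $\lambda=0$ and $\gamma=\gamma_{2k}$. Here $z(0)$ is the sum of all cost coefficients. In the original variables, (5) says that the cost of $(x^*,y^*)$ is at least $1-\gamma_{2k}$ times the minimum cost over $P_i$.

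By separation, $(x^*,y^*)/(1-\gamma_{2k})$ dominates a point of $P_i$. It still does so after its coordinates are truncated at 1. Since $P_i$ is closed under increasing coordinates within the unit cube, the truncated point lies in $P_i$. This point does not depend on $i$, and its cost is at most $(cx^*+hy^*)/(1-\gamma_{2k})$. □

## 4 Worst-Case Polytopes

We now show that $\gamma_k$ cannot be improved. We first find a function for which Lemma 2 is nearly tight, and then build a mixed 0-1 knapsack polytope around it.

### 4.1 A Function That Is Hard to Interpolate

The next lemma is related to pricing under minimax regret. When $A$ has a single nonzero element, it gives the bound $1/e$ of Bergemann and Schlag [2].

**Lemma 3.** *Let $A$ be a random finite subset of $[0,1)$ with $0\in A$ and $\mathbb E|A\setminus\{0\}|\le k/2$. Put $A(v)=\max(A\cap[0,v])$. If $\mathbb EA(v)\ge v-\kappa$ for all $v\in[0,1)$, then $\kappa\ge\gamma_k$.*

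*Proof.* Let $G(v)=2\,\mathbb E|A\cap(0,v]|$, and let $g(s)$ be the length of the interval $\{v\in[0,1)\mid G(v)\le s\}$. Then $g(s)=0$ for $s<0$, and $g(k)=1$. If $G(v)\le s$, then
$$v-\kappa\le\int_0^v\mathbb P\bigl(A\cap(p,v]\ne\emptyset\bigr)\,dp\le\frac12\int_0^v\min\{2,\,s-G(p)\}\,dp\le\frac12\int_{s-2}^sg(\sigma)\,d\sigma .$$
The last step uses Fubini's theorem: the minimum is the length of $\{\sigma\in[s-2,s]\mid G(p)\le\sigma\}$.

Taking the supremum over $v$ gives $g(s)\le\kappa+\frac12\int_{s-2}^sg$ for $s\ge0$. By (4), the function $\Delta=(g-\kappa U)^+$ satisfies $\Delta(s)\le\frac12\int_0^s\Delta$. It is bounded on $[0,k]$, so it vanishes there by Gronwall's inequality. Hence $1=g(k)\le\kappa U(k)$. □

For even $n$, consider the concave function
$$f(t)=\frac{\ln(1+\min\{t,n-t\})}{\ln(1+n/2)},\qquad0\le t\le n.\tag{10}$$
It has maximum 1 and vanishes at 0 and $n$. Let $\mathcal D$ be the family of subsets of $\{1,\dots,n-1\}$ with at most $k$ elements. For $D\in\mathcal D$, let $\psi_D$ interpolate $f$ at $D\cup\{0,n\}$.

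**Lemma 4.** *Let $0<\varepsilon<\gamma_k$. For large even $n$, there is a random variable $Z$ on $\{0,\dots,n\}$ with positive rational probabilities such that*
$$\mathbb E[f(Z)-\psi_D(Z)]>\gamma_k-\varepsilon\qquad\forall D\in\mathcal D.$$

*Proof.* Put $\eta=\varepsilon/4$ and take $n$ with $\ln(1/\eta)\le\eta\ln(1+n/2)$. The values of $f$ at consecutive integers then differ by at most $\eta$.

Consider the finite zero-sum game in which the minimizer chooses $D\in\mathcal D$, the maximizer chooses $t\in\{0,\dots,n\}$, and the payoff is $f(t)-\psi_D(t)$. Let $\kappa$ be its value, and let the random set $D$ be an optimal strategy. After reflecting about $n/2$ if necessary, $\mathbb E|D\cap(0,n/2)|\le k/2$. Put
$$A=\{0\}\cup\{f(p)\mid p\in D,\ p<n/2\}.$$

Let $v\in[\eta,1)$. Choose an integer $t\in[0,n/2)$ with $v-2\eta\le f(t)\le v-\eta$. Every $p\in[0,t/\eta]$ satisfies $1+p\le(1+t)/\eta$, and therefore
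$$\frac{\ln(1+p)}{\ln(1+n/2)}\le f(t)+\eta\le v<1 .$$
So $p<n/2$ and $f(p)\le v$. If in addition $p\in D\cup\{0\}$, then $f(p)\le A(v)$.

Let $p\le t<p'$ be consecutive points of $D\cup\{0,n\}$. If $p'\le t/\eta$, then $\psi_D(t)\le\max\{f(p),f(p')\}\le A(v)$. Otherwise
$$\psi_D(t)\le f(p)+\frac{t-p}{p'-p}\le A(v)+\frac t{p'}\le A(v)+\eta .$$
Hence $\mathbb EA(v)\ge f(t)-\kappa-\eta\ge v-\kappa-3\eta$. The bound $\mathbb EA(v)\ge v-\kappa-3\eta$ also holds for $v<\eta$, since $\kappa\ge0$.

Lemma 3 gives $\kappa\ge\gamma_k-3\eta>\gamma_k-\varepsilon$. By the minimax theorem, a small perturbation of an optimal strategy of the maximizer provides $Z$. □

### 4.2 Construction of the Polytope

We use the classical technique of merging equations with large multipliers, see Bradley [4], in the following form.

**Lemma 5.** *Let $Y$ be the set of solutions in $\mathbb Z^m_+$ of a finite system of linear equations with integer data, one of which has all $m$ coefficients positive. Let $\tau$ be a rational linear function and let $n\ge1$. Then there is a rational function $t(x)=d-ax$ with all $a_j\ge1$ such that*
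$$t=\tau\ \text{ on }Y,\qquad|t|>n\ \text{ on }\mathbb Z_+^m\setminus Y.$$
*If $\tau$ has integer coefficients, then $a$ and $d$ are integer.*

*Proof.* Let $E(x)=0$ be the equation with positive coefficients. On $\mathbb Z_+^m$ we have $\|x\|_1\le E(x)-E(0)$. So for every affine function $\chi$ there is a constant $K_0$ such that $|\chi(x)|\le K_0|E(x)|$ whenever $x\in\mathbb Z^m_+$ and $E(x)\ne0$.

For a large integer $K$, two equations $E=0$ and $\chi=0$ are therefore equivalent on $\mathbb Z_+^m$ to $KE+\chi=0$, which again has positive coefficients. Repeating this step, we may assume that $E=0$ is the only equation. Now take $t=\tau-KE$ with $K$ a large integer. □

**Theorem 4.** *For every $k\ge1$ and $\varepsilon>0$ there are a mixed 0-1 knapsack polytope, with integer data, $0<a_j\le d$ and $0<b_1=\dots=b_n\le d$, and a linear objective such that $z^{LP}>z^{IP}$ and*
$$z^k-z^{IP}\ge(\gamma_k-\varepsilon)\,(z^{LP}-z^{IP}).$$

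*Proof.* We may assume $\varepsilon<\gamma_k$. Put $\gamma=\gamma_k-\varepsilon$, and take $n$, $f$ and $Z$ from Lemma 4. We construct a point $x^*$ that has a separate representation as an average of 0-1 points for each $D\in\mathcal D$.

*Step 1: Rounding $Z$.* For $D\in\mathcal D$, obtain $Z_D$ by rounding $Z$ at random to one of its two neighbors in $D\cup\{0,n\}$, so that $\mathbb E[Z_D\mid Z]=Z$. Then $\mathbb Ef(Z_D)=\mathbb E\psi_D(Z)$. Put $\bar t=\mathbb EZ>0$ and $\bar r=\mathbb Ef(Z)-\gamma$. Lemma 4 gives $\bar r>\mathbb Ef(Z_D)\ge0$.

All probabilities are rational. So for some common $q\ge2$, each $Z_D$ is uniformly distributed on a list $t_{D,1},\dots,t_{D,q}$ of integers in $[0,n]$. Let
$$r_{D,i}=f(t_{D,i})+\bar r-\mathbb Ef(Z_D)\ \ge\ f(t_{D,i}).$$
For each $D$, the numbers $t_{D,i}$ have mean $\bar t$ and the numbers $r_{D,i}$ have mean $\bar r$.

*Step 2: The 0-1 variables.* Introduce a variable $x_\omega$ for each $\omega\in\Omega=\{1,\dots,q\}^{\mathcal D}$. Let $x^{D,i}$ be the incidence vector of $\{\omega\mid\omega_D=i\}$. For every $D$,
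$$x^*:=\Bigl(\frac1q,\dots,\frac1q\Bigr)=\frac1q\sum_{i=1}^qx^{D,i}.\tag{11}$$

A standard argument shows that the affine hull $\mathcal A$ of the points $x^{D,i}$ contains no other 0-1 point. Indeed, each $x\in\mathcal A$ has the form $x_\omega=\sum_Dg_D(\omega_D)$ and satisfies $\sum_\omega x_\omega=|\Omega|/q$. Suppose that $x$ is 0-1. The values of each $g_D$ then differ by integers, and
$$\sum_D(\max g_D-\min g_D)=\max_\omega x_\omega-\min_\omega x_\omega\le1 .$$
So at most one $g_D$ is nonconstant, and the sum condition forces $x=x^{D,i}$ for some $i$.

Define linear functions $\tau(x)$ and $r(x)$ by the nonnegative coefficients
$$\tau_\omega=q\bar t\prod_{D\in\mathcal D}\frac{t_{D,\omega_D}}{q\bar t},\qquad r_\omega=q\bar r\prod_{D\in\mathcal D}\frac{r_{D,\omega_D}}{q\bar r}.$$
Each factor of these products sums to 1 over $\omega_D$. Hence $\tau(x^{D,i})=t_{D,i}$ and $r(x^{D,i})=r_{D,i}$.

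*Step 3: The knapsack and the objective.* Apply Lemma 5 to $\tau$ and to integer equations for $\mathcal A$ that include $\sum_\omega x_\omega=|\Omega|/q$. We obtain $t(x)=d-ax$ with $t(x^{D,i})=t_{D,i}$ and $|t(x)|>n$ at all other 0-1 points. Let
$$S=\Bigl\{(x,y)\in\{0,1\}^\Omega\times[0,1]^n\Bigm|ax+\sum_{j\in N}y_j\le d\Bigr\}.$$
Each variable $x_\omega$ equals 1 in some $x^{D,i}$, so $1\le a_\omega\le d$. Multiplying the row by a common denominator gives data as in the statement, without changing $S$ or the number of ratios of any inequality.

Let $h_j=f(j)-f(j-1)+1$. These numbers are nonnegative and nonincreasing, and their sum is $n$. Up to an additive constant, which does not affect gaps, the objective is
$$\Phi(x,y)=hy-t(x)-r(x).$$
By concavity, $hy\le f(\sum_jy_j)+\sum_jy_j$ on $[0,1]^n$. Hence $\Phi\le1$ on $LS$.

Now let $(x,y)\in S$. If $x=x^{D,i}$, then $hy\le f(t_{D,i})+t_{D,i}$, so $\Phi\le f(t_{D,i})-r_{D,i}\le0$. Otherwise $t(x)>n\ge hy$, so $\Phi<0$. Thus $z^{IP}\le0$ and $z^{LP}\le1$.

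*Step 4: A point of $PS^k$.* Let $y_j^*=\mathbb P(Z\ge j)$. Then $\sum_jy_j^*=\bar t=t(x^*)$, so $(x^*,y^*)\in LS$. Moreover,
$$\Phi(x^*,y^*)=\mathbb E[f(Z)+Z]-\bar t-\bar r=\gamma .$$

Let $\alpha x+\beta y\le\delta$ be a valid inequality with at most $k$ ratios. Replacing negative entries of $\beta$ with 0 keeps it valid, strengthens it and adds no ratio, so assume $\beta\ge0$. Let $\phi_\beta(t)$ be the sum of the $t$ largest entries of $\beta$. Validity gives $\phi_\beta(t_{D,i})\le\delta-\alpha x^{D,i}$ for all $D$ and $i$.

The entries of $\beta$ take at most $k+1$ values. So for some $D\in\mathcal D$, $\phi_\beta$ is linear between consecutive points of $D\cup\{0,n\}$. For this $D$, (11) gives
$$\beta y^*=\mathbb E\sum_{j\le Z}\beta_j\le\mathbb E\phi_\beta(Z)=\mathbb E\phi_\beta(Z_D)=\frac1q\sum_{i=1}^q\phi_\beta(t_{D,i})\le\delta-\alpha x^* .$$
Hence $(x^*,y^*)\in PS^k$ and $z^k\ge\gamma>0\ge z^{IP}$. Finally,
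$$z^k-z^{IP}\ge\gamma-z^{IP}\ge\gamma\,(1-z^{IP})\ge\gamma\,(z^{LP}-z^{IP}).\qquad\square$$

Theorems 1 and 4 prove (1).

## 5 Facets with Many Ratios

By Theorem 1, $\lceil1/\varepsilon\rceil$ ratios leave at most a fraction $\varepsilon$ of the gap. We now show that an exact description can need exponentially many. In this section $X$ is $\{0,1\}^m$ or $\mathbb Z^m_+$, all $b_j$ equal 1, and the knapsack constraint may have either sense. We keep the notation $t(x)=d-ax$, with $a$ and $d$ integer.

**Lemma 6.** *Assume that $PS$ is full-dimensional and $n\ge2$. Suppose that for some linear function $w$, the minima*
$$W(t)=\min\{w(x)\mid x\in X,\ t(x)=t\},\qquad t=0,\dots,n,$$
*exist and have strictly decreasing differences. Then some facet of $PS$ has at least $(n-1)/m$ ratios.*

*Proof.* Let $x^t$ attain $W(t)$, and let $y^t$ consist of $t$ ones followed by zeros. Put $\bar\beta_j=W(j)-W(j-1)$. The inequality $\bar\beta y\le w(x)-W(0)$ is valid for the face $\sum_jy_j=t(x)$ of the polyhedron $PS$, and it is tight at every $(x^t,y^t)$. By Farkas' lemma, it is the sum of a multiple of the knapsack equation and a nonnegative combination of facets $\alpha x+\beta y\le\delta$ that are tight at all these points.

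For each such facet, $\beta_j=\alpha(x^{j-1}-x^j)$ for all $j$. So the vectors $\beta$ lie in a space of dimension at most $m$. Exchanging coordinates $j$ and $j+1$ of $y^j$ preserves feasibility, which gives $\beta_j\ge\beta_{j+1}$.

By Carathéodory's theorem, $\bar\beta$ is a constant vector plus a nonnegative combination of at most $m$ of these nonincreasing vectors. Since $\bar\beta$ has $n-1$ strict descents, one of them has at least $(n-1)/m$. That vector has at least as many distinct nonzero entries. □

We need knapsacks whose solutions trace a strictly concave curve of exponential length. Jansen et al. [9] use a related device for bin packing, encoding $2^l$ points of a curve with $O(l)$ integer variables. Below, $\log^*$ denotes the iterated logarithm.

**Theorem 5.** *Let $l\ge2$.*

1. *For $X=\mathbb Z_+^m$ with $m=2l+2$, and for either sense of the constraint, there is a knapsack with positive integer data for which some facet has at least $(2^l-1)/m$ ratios.*
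2. *There is a mixed 0-1 knapsack polytope with $m\le l\cdot2^{O(\log^*l)}$ 0-1 variables for which some facet has at least $(2^l-2)/m$ ratios.*

*Proof.* 1. Let $n=2^l$. We use the classical sawtooth expansion of a parabola,
$$\sum_{i=1}^l2^{i-1}\operatorname{dist}(t,2^i\mathbb Z)=t\,(2^l-t),\qquad t=0,\dots,2^l.\tag{12}$$
It follows by induction on $l$. Both sides are symmetric about $2^{l-1}$, and for $t\le2^{l-1}$ the last term of the sum is $2^{l-1}t$.

Let $K$ be a multiple of $n!$ and put $\mu_i=2^iK+1$. These numbers are pairwise coprime, because a prime dividing two of them would divide $K$. Let $\mu=\prod_i\mu_i$. For nonnegative integer variables $x_0,u_i,v_i$, consider
$$u_i-v_i\equiv Kx_0\pmod{\mu_i},\qquad i=1,\dots,l.\tag{13}$$
By the Chinese remainder theorem, (13) is equivalent to one linear congruence $g(x_0,u,v)\equiv0\pmod\mu$, whose coefficients may be taken positive. With one more variable $x_1$, let $Y\subset\mathbb Z_+^{2l+2}$ be the solution set of
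$$g(x_0,u,v)+\mu x_1=\mu B,$$
where $B$ is an integer that is large in terms of $K$.

Apply Lemma 5 with $\tau=x_0$, and take $w=\sum_i2^{i-1}(u_i+v_i)$. For large $B$,
$$W(t)=\sum_{i=1}^l2^{i-1}\operatorname{dist}(Kt,\mu_i\mathbb Z),\qquad t=0,\dots,n .$$
As $K\to\infty$, $W(t)/K$ tends to (12). So the differences of $W$ are strictly decreasing for large $K$. For large $B$, every variable is positive at some point of $Y$, and $t\ge0$ on $Y$. Hence $1\le a_j\le d$, and $PS$ is full-dimensional for either sense. Lemma 6 applies.

2. Consider systems of integer linear equations in the binary digits of two numbers $t<2^l$ and $u<4^l$ and in auxiliary 0-1 variables. Let $\nu(l)$ be the least number of auxiliary variables in such a system that is solvable exactly when $u=t^2$. A product $p$ of two digits $x_i,x_j$ is enforced by $x_i+x_j=2p+p'$ with $p,p'\in\{0,1\}$. Thus $\nu(l)\le l^2$.

By Chebyshev's estimates, there are $O(l/\log l)$ primes of size $O(l)$ whose product exceeds $4^l$. It suffices to enforce $u\equiv t^2$ modulo each such prime $\pi$. Replace each power of 2 in the expansions of $t$ and $u$ with its residue modulo $\pi$. This gives linear functions $t_\pi$ and $u_\pi$ of the digits, whose values have at most $l'=O(\log l)$ binary digits.

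Introduce digits for $t_\pi$, a subsystem that computes the digits of $t_\pi^2$, and $O(l')$ digits for numbers $q,q'$ with $t_\pi^2-u_\pi=\pi(q-q')$. This shows that
$$\nu(l)\le O(l/\log l)\,\bigl(\nu(l')+l'\bigr),\qquad\text{so}\qquad1+\frac{\nu(l)}l\le O(1)\Bigl(1+\frac{\nu(l')}{l'}\Bigr).$$
After $O(\log^*l)$ iterations we obtain $\nu(l)\le l\cdot2^{O(\log^*l)}$.

For each variable add a complement, with the equation $x_j+\bar x_j=1$. All nonnegative integer solutions are now 0-1, and the sum of the added equations has positive coefficients. Delete the variables that vanish in all solutions. Apply Lemma 5 with $n=2^l-1$, taking for $\tau$ the number $t$ encoded by the digits. As before $1\le a_j\le d$, so $PS$ is full-dimensional. For $w=-u$ we have $W(t)=-t^2$, and Lemma 6 applies. □

Together with the upper bound $2^m-m$ of [5], part 1 shows that the largest number of ratios in a facet of a continuous knapsack set is $2^{\Theta(m)}$.

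## 6 Variable Upper Bounds

Bound substitution is also applied to variable upper bounds [12]. In that setting, Theorem 1 has no analogue. For $n\ge2$, consider
$$\min\Bigl\{\sum_{j=1}^n\frac{y_j}{n^j}\Bigm|\sum_{j=1}^ny_j\ge1+\sum_{j=1}^nn^jx_j,\quad0\le y_j\le7n^nx_j\ \ \forall j\in N,\quad x\in\{0,1\}^n\Bigr\}.\tag{14}$$

**Theorem 6.** *For $1\le k<n$, the valid inequalities with at most $k$ distinct nonzero coefficients on $y$ close at most a fraction $7/(n-k+1)$ of the integrality gap of (14).*

*Proof.* In a feasible solution $x\ne0$. If $j$ is the largest index with $x_j=1$, the cost is at least $\sum_iy_i/n^j\ge1$. The value of the linear relaxation is nonnegative, and its constraints are among the inequalities considered. It therefore suffices to find a point of cost $7/(n-k+1)$ that satisfies all these inequalities.

Let $\bar y_j=3n^{j-1}$ for $j<n$ and $\bar y_n=3n^{n-1}+4n^n$. The point
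$$(x^*,y^*)=\frac1{n-k+1}\bigl((2,\dots,2),\ \bar y\bigr)$$
has the required cost.

Let $\alpha x+\beta y\le\delta$ be one of the inequalities. Partition $N$ into at most $k+1$ classes according to the value of $\beta_j$. Choose $H\subseteq N$ with $|H|=k+1$ that contains the largest index of each class. In particular, $n\in H$. Consider the following $n-k+1$ points, in which all unspecified coordinates are 0.

- For each $j\notin H$, the point with $x_j=1$ and $y_j=1+n^j$.
- The point with $x_j=1$ for $j\in H$ and $y_n=2n^n$.
- A point with all $x_j=1$ and with $y$ supported on the largest indices of the classes. Its values are chosen so that the sum of all the points has the same $y$-total as $\bar y$ on every class.

Since $\sum_{j<i}(1+n^j)\le3n^{i-1}$ for every $i\in N$, the last point has $y\ge0$ and $y_n\ge2n^n$. Its entries are at most $\sum_j\bar y_j\le7n^n$. As $2n^n\ge1+\sum_jn^j$, all the points are feasible.

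Their average has $x$-part $x^*$ and the same class totals as $y^*$. It therefore gives the same value of $\alpha x+\beta y$ as $(x^*,y^*)$, so $(x^*,y^*)$ satisfies the inequality. □

## 7 Concluding Remarks and Further Research

We determined the worst-case strength of inequalities with $k$ ratios for one knapsack row with constant bounds. Facets without the ratio property can account for a share of the gap arbitrarily close to $e^{-1/2}$, and never more. The inequalities of Marchand and Wolsey already attain this guarantee, although they use only one bound of each continuous variable.

Several questions remain. Theorems 1 and 2 assume exact separation over the sets (3), so they do not by themselves give a polynomial algorithm. The instances of Theorem 4 are very large, and we do not know the worst case for a fixed number of 0-1 variables. We have not shown that the constant in Theorem 3 is best possible. Finally, for $m$ general integer variables, the base of the exponential growth in the number of ratios is only known to lie between $\sqrt2$ and 2.
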